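# Log-concave sampling: Langevin proposals gain at most $d^{2/3}$ over the random walk

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare the Metropolis-adjusted Langevin algorithm (MALA) with the Metropolized random walk (MRW) on the same target, each run with its best step size for that target. For every log-concave density on $\mathbb R^d$, we prove that MALA is at most $O(d^{2/3})$ times faster than MRW, from a warm start and at fixed accuracy. We assume no smoothness, conditioning or product structure, and the standard Gaussian attains the bound. In particular, MALA needs $\Omega(d^{1/3})$ steps on every log-concave target. The comparison uses a formula, accurate up to constants, for the mixing time of optimally tuned MRW. We also show that no other choice of proposal mean gains more than a factor of order $d$, which is again sharp. A large condition number therefore cannot produce an unbounded advantage for MALA in a fixed dimension, although it can for MRW.

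## 1 Introduction

A basic decision in designing a Metropolis–Hastings sampler is whether the proposal should use gradients. The two simplest options are MRW, which adds Gaussian noise to the current point, and MALA, which takes a gradient step before adding the noise. We compare them for target densities
$$\pi=e^{-f},\qquad f:\mathbb R^d\to\mathbb R\ \text{convex}. \tag{1}$$

One line of earlier work is asymptotic. For products of a fixed smooth density, diffusion limits give the time scales $d$ for MRW (Roberts, Gelman and Gilks, 1997) and $d^{1/3}$ for MALA (Roberts and Rosenthal, 1998). The exponent $1/3$ also appears for perturbations of Gaussian measures (Pillai, Stuart and Thiéry, 2012; Tang and Yang, 2022). Chewi et al. (2021) established it non-asymptotically for the standard Gaussian.

A second line treats the worst case over smooth, strongly convex $f$ with condition number $\kappa$. From a warm start, Dwivedi, Chen, Wainwright and Yu (2019) proved bounds of order $\kappa d+\kappa^{3/2}d^{1/2}$ for MALA and $\kappa^2d$ for MRW. They asked whether the factor $\kappa$ reflects a real gap between first-order and zeroth-order methods.

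Both bounds have since been improved. Andrieu, Lee, Power and Wang (2024) obtained $\kappa d$ for MRW. The minimax rate of MALA is $\kappa\sqrt d$ up to logarithms (Chewi et al., 2021; Wu, Schmidler and Chen, 2022). Lee, Shen and Tian (2021) treat colder starts, and Qin (2026) treats randomized step sizes. Guarantees for less regular potentials appear in Lovász and Vempala (2007), Liu and Tong (2026) and Power (2026).

These results do not compare the two chains on a given target, where one of them might run far below its worst-case bound. The lower bounds for MALA come from specially constructed densities and say nothing about other targets. This leaves a natural question:

*How much faster than MRW can MALA be on a single log-concave target, when both are tuned optimally?*

**Our contributions.** We show that the answer is of order $d^{2/3}$. The speed-up seen in the product scaling limits is thus the largest possible among all log-concave targets. To our knowledge, this also gives the first lower bound for MALA that applies to every such target and every step size.

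The main step is an upper bound on the acceptance rate of MALA that uses only convexity. We show that an overly long Langevin step raises a smoothed version of $f$, unless it starts in a thin set that proposals rarely hit. Accepted moves are reversible, so at most half of them can raise that function. We combine this with matching upper and lower bounds for MRW on each target.

Section 2 gives the set-up, Section 3 the results, and Section 4 examples. The proofs are in Section 5, and Section 6 discusses limitations. Appendix A states the standard facts (P1)–(P6) used in the proofs.

**Notation.** Throughout, $d\ge2$. The symbols $\lesssim,\gtrsim,\asymp$ and the letter $C$ involve only universal constants. We write $|\cdot|$ for the Euclidean norm and $|a\wedge a'|$ for the area of the parallelogram spanned by $a,a'$. For a unit vector $u$, $P_u$ is the orthogonal projection onto $u^\perp$. The density of $\mathcal N(0,\sigma^2I_d)$ is $\varphi_\sigma$. The vectors $X,X'\sim\pi$ and $\xi,\xi'\sim\mathcal N(0,I_d)$ are independent.

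## 2 Background and problem set-up

### 2.1 Markov chains and mixing

Fix a measurable map $b:\mathbb R^d\to\mathbb R^d$ and a scale $\sigma>0$. The Metropolis–Hastings chain with proposal $\mathcal N(b(x),\sigma^2I_d)$ has stationary flow and acceptance rate
$$J(x,y)=\min\{\pi(x)\varphi_\sigma(y-b(x)),\ \pi(y)\varphi_\sigma(x-b(y))\},\qquad \alpha=\iint J.$$
Thus $J$ is the sub-probability density of $X$ and its proposal $Y=b(X)+\sigma\xi$ on the event $\mathrm{Acc}$ that the proposal is accepted. It is symmetric, and its marginals are at most $\pi$.

We use the lazy version of the chain, which stays in place with probability $1/2$. Its Dirichlet form is $D(g)/4$, where
$$D(g)=\iint(g(x)-g(y))^2J(x,y)\,dx\,dy.$$
All our lower bounds also hold without laziness.

A distribution is $\beta$-warm if its density is at most $\beta\pi$. The mixing time $t_{\rm mix}(\delta;\beta)$ is the least number of steps that brings every $\beta$-warm start within total variation distance $\delta$ of $\pi$.

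### 2.2 The two algorithms

MRW has $b(x)=x$, and we denote its acceptance rate by $\alpha_0(\sigma)$. MALA with step size $h$ has $b(x)=x-h\nabla f(x)$ and $\sigma^2=2h$. The gradient exists almost everywhere, and any measurable subgradient may be used elsewhere. For given $\pi,\delta,\beta$, define
$$T_{\rm MRW}=\inf_{\sigma>0}t_{\rm mix}(\delta;\beta),\qquad T_{\rm MALA}=\inf_{h>0}t_{\rm mix}(\delta;\beta)$$
for the respective chains. A fixed preconditioner shared by both chains is covered by a linear change of variables.

### 2.3 Problem set-up

We assume only (1). Our bounds involve two characteristics of the target. The first is the Poincaré constant $C_P$, the least number such that $\operatorname{Var}g(X)\le C_P\,\mathbb E|\nabla g(X)|^2$ for all Lipschitz $g$. The second is
$$A=\mathbb E\,|\nabla f(X)\wedge\nabla f(X')|.$$
Both are finite and positive.

| Targets | MRW | MALA |
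|---|---|---|
| Condition number $\kappa$ (Dwivedi et al.) | $O(\kappa^2d)$ | $O(\kappa d+\kappa^{3/2}d^{1/2})$ |
| Condition number $\kappa$ (Andrieu et al.; Wu et al.) | $O(\kappa d)$ | $\tilde\Theta(\kappa\sqrt d)$ in the worst case |
| Each log-concave target (this paper) | $\Theta(C_PA)$ | $\Omega(C_PA/d^{2/3})$ |

*Table 1. Warm-start mixing times for fixed $\beta$ and $\delta$.*

## 3 Main results

Below, $\delta_0>0$ is a universal constant, and we take $\beta\ge2$ and $0<\delta\le\delta_0$.

### 3.1 Mixing time bounds for MALA and MRW

**Theorem 1.** *For every target (1) and every step size $h>0$, MALA satisfies*
$$t_{\rm mix}(\delta;\beta)\gtrsim\frac{C_PA}{d^{2/3}}.$$

The proof is in Section 5.2. The theorem includes long steps that are accepted only rarely. Its numerator is the mixing time of the random walk.

**Theorem 2.** *For every target (1),*
$$C_PA\ \lesssim\ T_{\rm MRW}\ \lesssim\ (\beta/\delta)^5\,C_PA.$$

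The proof is in Section 5.8. If $mI_d\preceq\nabla^2f\preceq LI_d$, then $C_P\le1/m$ and $A\le\mathbb E|\nabla f(X)|^2\le Ld$. At fixed warmness and accuracy, Theorem 2 therefore refines the bound $\kappa d$ to the correct order for each target. The bound of Andrieu et al. has a much better dependence on $\beta/\delta$.

### 3.2 Comparison of the two algorithms

Lemma 1(b) below gives $C_PA\gtrsim d$. Together with the two theorems, this answers our question.

**Corollary 1.** *For every target (1),*
$$T_{\rm MRW}\lesssim(\beta/\delta)^5\,d^{2/3}\,T_{\rm MALA}\qquad\text{and}\qquad T_{\rm MALA}\gtrsim d^{1/3}.$$

In particular, in a fixed dimension there is no family of log-concave targets on which the warm-start advantage of MALA grows with $\kappa$.

### 3.3 Other proposal means

The next bound allows $b$ to depend on the target in any way. It covers truncated and proximal variants of MALA, for example.

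**Theorem 3.** *For every target (1), every measurable $b$ and every $\sigma>0$,*
$$t_{\rm mix}(\delta;\beta)\gtrsim\frac{C_PA}{d}.$$

The proof is in Section 5.9.

## 4 Examples

In this section $\beta$ and $\delta$ are fixed, and constants may depend on them.

### 4.1 The standard Gaussian

Here $C_P=1$ and $A\asymp d$, so $T_{\rm MRW}\asymp d$. Chewi et al. (2021, Theorem 1 and Appendix C) show that MALA with $h\asymp d^{-1/3}$ mixes from a warm start in $O(d^{1/3})$ steps. Both parts of Corollary 1 are therefore sharp. The choice $b=0$, $\sigma=1$ proposes exact samples, so Theorem 3 is sharp too.

### 4.2 One stiff direction

Let $\pi$ be a centered Gaussian whose precision matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Theorem 2 and Lemma 1(b) give
$$T_{\rm MRW}\asymp\frac1{\lambda_d}\Big(\sum_{i\ge1}\lambda_i\Big)^{1/2}\Big(\sum_{i\ge2}\lambda_i\Big)^{1/2}.$$
For the spectrum $(\kappa,1,\dots,1)$ with $\kappa\ge d$, this is of order $\sqrt{\kappa d}$.

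MALA is slower on this target. Its acceptance rate is the overlap of the laws of $(X,Y)$ and $(Y,X)$, which can only increase under projection to the first coordinate. After standardizing that coordinate, $Y_1=(1-k)X_1+\sqrt{2k}\,\xi_1$ with $k=h\kappa$. The Metropolis ratio of this coordinate is $\exp(k(X_1^2-Y_1^2)/4)$. Since $\xi_1/X_1$ is a Cauchy variable,
$$\alpha\le2\,\mathbb P(|Y_1|\le|X_1|)=2\,\mathbb P\Big(\frac{k-2}{\sqrt{2k}}\le\frac{\xi_1}{X_1}\le\frac k{\sqrt{2k}}\Big)\lesssim k^{-3/2}.$$
Hence $h\alpha\log(e/\alpha)\lesssim h\alpha^{2/3}\lesssim1/\kappa$, and Lemmas 2 and 3(a) give $T_{\rm MALA}\gtrsim\kappa$.

The random walk thus wins by a factor of at least order $\sqrt{\kappa/d}$. Related effects of a narrow direction were studied by Beskos et al. (2018) for MRW, and by Livingstone and Zanella (2022) for chains with a fixed tuning.

## 5 Proofs

We first state five lemmas and deduce Theorem 1. Sections 5.3–5.7 prove the lemmas, and Sections 5.8–5.9 prove the other two theorems.

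### 5.1 Auxiliary results

Define
$$N(z)=\tfrac12\mathbb E|\langle\nabla f(X),z\rangle|,\qquad G(z)=\int\min\{\pi(x),\pi(x+z)\}\,dx,$$
$$N_*=\max_{|u|=1}N(u),\qquad S=\mathbb E|\nabla f(X)|,\qquad S_\perp=\min_{|u|=1}\mathbb E|P_u\nabla f(X)|.$$
The function $N$ is a norm. For a symmetric matrix $\Gamma$,
$$\mathbb EN(\Gamma\xi)=c_1\,\mathbb E|\Gamma\nabla f(X)|,\qquad c_1=\tfrac12\mathbb E|\xi_1|\approx0.399. \tag{2}$$

The first lemma relates this norm to the random walk. Part (a) is the functional form of a known estimate for covariograms (Schmuckenschläger, 1992; Alonso-Gutiérrez et al., 2020).

**Lemma 1.**

- (a) $1-N(z)\le G(z)\le e^{-N(z)}$.
- (b) $SS_\perp\le A\le\min\{2SS_\perp,S^2\}$ *and* $C_PS_\perp^2\gtrsim d$.
- (c) $\alpha_0(\sigma)\lesssim\min\{(\sigma S)^{-1},(\sigma^2A)^{-1}\}$.
- (d) *If $N_*\le S/140$, then* $\alpha_0(\sigma)\lesssim(\sigma S)^{-100}$.

Call a chain *$\varepsilon$-slow* if, for each 1-Lipschitz $g$, there is a measurable $\tilde g$ with
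$$\iint(g(y)-\tilde g(x))^2J(x,y)\,dx\,dy\le\varepsilon.$$
We allow $\tilde g\ne g$ because $b$ may move points a long way.

**Lemma 2.** *There is a universal $\delta_0>0$ such that every $\varepsilon$-slow chain has $t_{\rm mix}(\delta_0;2)\gtrsim C_P/\varepsilon$.*

**Lemma 3.** *The chain is $\varepsilon$-slow with*

- (a) $\varepsilon=C\sigma^2\alpha\log(e/\alpha)$, *for any $b$;*
- (b) $\varepsilon=C\sqrt d/(N_*S_\perp)$, *for any $b$;*
- (c) $\varepsilon=\sigma^2\alpha_0(\sigma)$, *for MRW.*

The last two lemmas are the core of the argument. They involve the Fisher information of the target after smoothing at the proposal scale:
$$\mathcal I=\sigma^2\int\frac{|\nabla(\pi*\varphi_{4\sigma})|^2}{\pi*\varphi_{4\sigma}}.$$

**Lemma 4.** *The acceptance rate of MALA satisfies $\alpha\lesssim(d^{2/3}/\mathcal I)^{9/8}$.*

Smoothing can hide steep walls, so $\mathcal I$ may be much smaller than $\sigma^2S^2$. The next lemma limits this effect when proposals are accepted.

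**Lemma 5.** *For any $b$ and $\sigma$, there is a scale $\theta\gtrsim\sigma/(\sqrt{\mathcal I}+\log(e/\alpha))$ with $\alpha_0(\theta)\gtrsim\alpha^3$.*

### 5.2 Proof of Theorem 1

By Lemma 2, it suffices to show that MALA is $\varepsilon$-slow with $\varepsilon\lesssim d^{2/3}/A$.

**Case 1: $N_*>S/140$.** Lemmas 3(b) and 1(b) give $\varepsilon\lesssim\sqrt d/(SS_\perp)\lesssim\sqrt d/A$.

**Case 2: $N_*\le S/140$.** Lemmas 5 and 1(d) give $\alpha^3\lesssim(\theta S)^{-100}$. Hence
$$\sigma^2S^2\lesssim\alpha^{-0.06}\big(\mathcal I+\log^2(e/\alpha)\big).$$
Lemma 4 gives $\mathcal I\lesssim d^{2/3}\alpha^{-8/9}$, so $\sigma^2S^2\lesssim d^{2/3}\alpha^{-0.95}$. By Lemma 3(a), we may take
$$\varepsilon\lesssim\frac{d^{2/3}}{S^2}\,\alpha^{0.05}\log(e/\alpha)\lesssim\frac{d^{2/3}}A.\qquad\blacksquare$$

### 5.3 Proof of Lemma 1

(a) The density $\pi$ is locally Lipschitz, unimodal on lines and exponentially decaying, so it lies in $W^{1,1}$. We have $1-G(z)=\frac12\|\pi-\pi(\cdot+z)\|_1$ and $N(z)=\frac12\|\partial_z\pi\|_1$. Thus $1-G(z)\le N(z)$, and $(1-G(tz))/t\to N(z)$ as $t\downarrow0$. By (P1), $t\mapsto\log G(tz)$ is concave. It vanishes at $0$ with right derivative $-N(z)$, which gives the upper bound.

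(b) For $a\ne0$ and any unit vector $u$,
$$|a|\,|P_{a/|a|}a'|=|a\wedge a'|\le|a|\,|P_ua'|+|P_ua|\,|a'|.$$
Also $|a\wedge a'|\le|a||a'|$. Taking expectations gives the bounds on $A$.

For a unit vector $v$, the density of $\langle X,v\rangle$ at $t$ equals $\int_{\langle x,v\rangle\le t}\partial_v\pi\le N(v)$. A density with variance at most $C_P$ has supremum at least $(12C_P)^{-1/2}$. Hence $N(z)\gtrsim|z|/\sqrt{C_P}$, and (2) with $\Gamma=P_u$ gives $S_\perp\gtrsim\sqrt{d/C_P}$.

(c) and (d). By part (a),
$$\alpha_0(\sigma)=\mathbb EG(\sigma\xi)\le\int_0^\infty e^{-t}\,\mathbb P(N(\xi)\le t/\sigma)\,dt. \tag{3}$$
Fact (P4) gives $\mathbb P(N(\xi)\le r)\lesssim r/S$, and hence the first bound in (c).

The median of $N(\xi)$ is at least $c_1S/2.5\ge S/7$. If $N_*\le S/140$, the exponent in (P4) is therefore at least $100$, and $\mathbb P(N(\xi)\le r)\lesssim(r/S)^{100}$. This proves (d). Since $\alpha_0\le1$ and $A\le S^2$, it also gives the second bound in (c) in this case.

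Suppose instead that $N_*>S/140$, with the maximum attained at $u$. By (P4), $N(z)\ge N_*|\langle z,u\rangle|$. So $N(\xi)\le r$ forces both $|\langle\xi,u\rangle|\le r/N_*$ and $N(P_u\xi)\le2r$. These two events are independent. Applying (P4) on $u^\perp$ gives $\mathbb P(N(\xi)\le r)\lesssim r^2/(SS_\perp)$, and (3) finishes the proof. $\blacksquare$

### 5.4 Proof of Lemma 2

By (P3), some 1-Lipschitz $g$ with median zero has $\mathbb E|g(X)|\gtrsim\sqrt{C_P}$. Also $\mathbb Eg(X)^2\le2C_P$. Apply the Paley–Zygmund inequality, changing the sign of $g$ if necessary. This gives $R\asymp\sqrt{C_P}$ with $\pi(g\ge3R)\gtrsim1$.

The Poincaré inequality for $g$ clipped to $[R,2R]$ then shows that $\pi(R\le g\le2R)\gtrsim1$. So each of the three sets
$$\{g\le0\},\qquad\{R\le g\le2R\},\qquad\{g\ge3R\}$$
has mass $\gtrsim1$.

Put $g^+=\max(g,\tilde g)$ and $g^-=\min(g,\tilde g)$. Then
$$|g^\pm(x)-g^\pm(y)|\le\max\{|g(y)-\tilde g(x)|,\ |g(x)-\tilde g(y)|\},$$
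so $D(g^\pm)\le2\varepsilon$ by the symmetry of $J$.

On each of the three sets, $g$ agrees with one of $g^\pm$ on at least half of the mass. The same sign must serve for two of the sets. The values of $g$ on those two sets are separated by an interval of length $R$. Clip the chosen $g^\pm$ to that interval and rescale. The result is a function $\psi$ with values in $[0,1]$ such that $D(\psi)\le2\varepsilon/R^2$ and $\operatorname{Var}\psi\ge2\delta_0$, for a universal $\delta_0>0$.

Let $\bar\psi=\psi-\mathbb E\psi(X)$, and start the chain from the 2-warm density $(1+\bar\psi)\pi$. Write $\mathcal T$ for the transition operator. Testing against $\psi$, the total variation error after $k$ steps is at least
$$\langle\bar\psi,\mathcal T^k\bar\psi\rangle_\pi\ge\operatorname{Var}\psi-kD(\psi).$$
Here we used $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$. Reaching error $\delta_0$ thus requires $k\ge\delta_0R^2/(2\varepsilon)$. $\blacksquare$

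### 5.5 Proof of Lemma 3

For (a) and (b), take $\tilde g(x)=\mathbb Eg(b(x)+\sigma\xi)$ and put $\Delta(x,y)=g(y)-\tilde g(x)$.

(a) By Gaussian concentration, the set $\{|\Delta|>t\sigma\}$ has $J$-mass at most $\min\{\alpha,2e^{-t^2/2}\}$. Integrate against $2\sigma^2t\,dt$.

(b) Let $u_1$ maximize $N$ on the unit sphere, and let $u_2$ maximize it on the unit sphere of $u_1^\perp$. By (2), $N(u_2)\gtrsim S_\perp/\sqrt d$. Let $H$ be the span of $u_1,u_2$. For $z=z_1u_1+z_2u_2$ we have $N_*|z_1|\le N(z)$, and hence $N(u_2)|z_2|\le2N(z)$. Lemma 1(a) gives
$$w:=\int_HG\lesssim\frac1{N_*N(u_2)}\lesssim\frac{\sqrt d}{N_*S_\perp}.$$
We will show that $\iint\Delta^2J\lesssim w$.

Define $W(x)=\operatorname{area}\{z\in H:f(x+z)\le f(x)\}$. We need two estimates:
$$\mathbb EW(X)\le w,\qquad\mathbb EW(X)^3\lesssim w^3, \tag{4}$$
$$\int_{W(y)\le t}|\Delta(x,y)|^p\,\varphi_\sigma(y-b(x))\,dy\lesssim\sigma^{p-2}t\qquad(p=0,2,4). \tag{5}$$

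For (4), let $(X,V)$ have the log-concave density $e^{-v}\mathbf 1\{v\ge f(x)\}$. Put $\widehat W(x,v)=\operatorname{area}\{z\in H:f(x+z)\le v\}$. Then $\widehat W(X,V)\ge W(X)$, and $\mathbb E\widehat W(X,V)=w$ by Fubini's theorem.

The Brunn–Minkowski inequality makes $\widehat W^{1/2}$ concave on the epigraph of $f$. By (P1), $t\mapsto\mathbb P(\widehat W^{1/2}\ge t)$ is log-concave. It equals $1$ at $0$ and is at most $1/4$ at $2\sqrt w$. It therefore decays exponentially on the scale $\sqrt w$, which proves (4).

For (5), consider a plane parallel to $H$. Within it, $\{W\le t\}$ is a union of nested sublevel sets of $f$, each of area at most $t$. So it has area at most $t$. Write $y=b(x)+\sigma\xi_H+\sigma\xi_{H^\perp}$. Then
$$|\Delta(x,y)|\le\sigma|\xi_H|+|g(b(x)+\sigma\xi_{H^\perp})-\tilde g(x)|,$$
and the last term has $L^4$ norm $\lesssim\sigma$. Given $\xi_{H^\perp}$, the admissible values of $\xi_H$ have area at most $t/\sigma^2$. Since $(1+|z|^4)e^{-|z|^2/2}$ is bounded, (5) follows.

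On $\{W(y)\le W(x)\}$, estimate (5) with $p=2$ bounds the integral of $\Delta^2J$ by $C\,\mathbb EW(X)\lesssim w$. On the complement, use
$$\Delta^2\le\sigma^2\lambda(W(y))+\frac{\Delta^4}{\sigma^2\lambda(W(y))},\qquad\lambda(t)=1+t^2/w^2.$$
For the first term, bound $J$ by $\pi(y)\varphi_\sigma(x-b(y))$ and integrate in $x$, using (5) with $p=0$. The result is $\lesssim\mathbb E[W\lambda(W)]\lesssim w$ by (4).

For the second term, bound $J$ by $\pi(x)\varphi_\sigma(y-b(x))$ and use (5) with $p=4$. The result is at most a constant times
$$\int_0^\infty t\,(-1/\lambda)'(t)\,dt=\int_0^\infty\frac{dt}{\lambda(t)}\lesssim w.$$

(c) Take $\tilde g=g$, and write $x=c-z/2$ and $y=c+z/2$. For fixed $c$, the flow is $\varphi_\sigma(z)$ times an even log-concave function of $z$. The function $g(c+z/2)-g(c-z/2)$ is odd and 1-Lipschitz in $z$. By (P2), its conditional second moment is at most $\sigma^2$. Integrate over $c$. $\blacksquare$

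### 5.6 Proof of Lemma 4

Rescale so that $\sigma=1$. The proposal is then $Y=X-\frac12\nabla f(X)+\xi$. Take an independent $Z\sim\mathcal N(0,15I_d)$ and set
$$U=X+Z,\qquad M=U+\xi.$$
Let $e^{-F_0}$ and $e^{-F}$ be the densities of $U$ and $M$. Unless an argument is shown, $F$, $\nabla F$ and $B=\nabla^2F$ are evaluated at $M$. By (P6),
$$0\preceq\nabla^2F_0\preceq I_d/15,\qquad0\preceq B\preceq I_d/16,\qquad\mathcal I=\mathbb E|\nabla F|^2=\mathbb E\operatorname{tr}B.$$
Since $J$ is symmetric and $Z$ is independent of the transition,
$$\mathbb P\big(\mathrm{Acc},\ F_0(Y+Z)\le F_0(X+Z)\big)\ge\alpha/2. \tag{6}$$

Put
$$\Theta=\frac{\mathcal I^2}{180\,d},\qquad r=\frac{\Theta}{\sqrt{2\mathcal I}}\asymp\Big(\frac{\mathcal I}{d^{2/3}}\Big)^{3/2}.$$
It suffices to bound the left side of (6) by $Cr^{-3/4}$, and we may assume $r\ge1$. Since $\mathcal I\le d$, we have $r^2\le\Theta\le\mathcal I$. Events of probability $O(1/\mathcal I)$ or $O(e^{-\Theta})$ thus have probability $O(r^{-2})$.

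**Step 1: moment bounds.** We have $\nabla F=\mathbb E[\nabla F_0(U)\mid M]$. Applying (P2) to the conditional law of $U$ gives
$$\mathbb E|\nabla F_0(U)|^2-\mathcal I\le\mathbb E\operatorname{tr}\big(\nabla^2F_0(U)^2\big)\le\tfrac1{15}\mathbb E|\nabla F_0(U)|^2.$$
Together with the last identity of (P6), this yields
$$\mathbb E|\nabla F_0(U)|^2\le2\mathcal I,\qquad\mathbb E(\operatorname{tr}B-|\nabla F|^2)^2\le\mathcal I. \tag{7}$$

Following Lee, Shen and Tian (2020), we control the gradient norm by the Brascamp–Lieb inequality (P2). For $p\ge2$ it gives
$$\operatorname{Var}|\nabla F|^p\le\frac{p^2}{16}\,\mathbb E|\nabla F|^{2p-2}. \tag{8}$$
The case $p=2$ and (7) imply $\operatorname{Var}(\operatorname{tr}B)\le4\mathcal I$. So $\operatorname{tr}B\ge\mathcal I/2$ outside an event of probability at most $16/\mathcal I$.

For $0\le t\le1/16$,
$$\log(1-t/2)-\tfrac12\log(1-t)=\tfrac12\log\Big(1+\frac{t^2}{4(1-t)}\Big)\ge\frac{t^2}9.$$
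Sum over the eigenvalues of $B$. With probability $1-O(r^{-2})$, we obtain
$$\log\det(I_d-B/2)-\tfrac12\log\det(I_d-B)\ge\frac{(\operatorname{tr}B)^2}{9d}\ge5\Theta. \tag{9}$$

**Step 2: a convex set that contains $U$.** Define
$$K(M)=\big\{x:F_0(x)\le F+\tfrac12\log\det(I_d-B)+2\Theta\big\}.$$
We claim that $U\in K(M)$ with probability $1-O(r^{-2})$.

Given $M$, the vector $U$ has density $p(x)=e^{F-F_0(x)}\varphi_1(M-x)$, mean $M-\nabla F$ and covariance $I_d-B$. Let $q$ be the Gaussian density with the same mean and covariance. Markov's inequality gives $\log(q(U)/p(U))\le\Theta$ outside an event of probability at most $e^{-\Theta}$.

The conditionally centered version of $U$ is $V=\nabla F-\xi$. Direct computation gives
$$\log\frac{q(U)}{p(U)}=F_0(U)-F-\tfrac12\log\det(I_d-B)-\tfrac12R,$$
where
$$R=V^\top(I_d-B)^{-1}V-|\xi|^2=V^\top B(I_d-B)^{-1}V+2\langle\nabla F,V\rangle-|\nabla F|^2.$$
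Now $\mathbb E[R\mid M]=\operatorname{tr}B-|\nabla F|^2$. By (P2),
$$\operatorname{Var}(R\mid M)\le4\operatorname{tr}\big(B^2(I_d-B)^{-1}\big)+4|\nabla F|^2\le4\operatorname{tr}B+4|\nabla F|^2.$$
With (7), this gives $\mathbb ER^2\le9\mathcal I$. Hence $\mathbb P(R>2\Theta)\lesssim r^{-2}$, and the claim follows.

**Step 3: a smoothed gradient step lands far from that set.** Let $T(m)=m-\frac12\nabla F(m)$. This is a diffeomorphism, being the gradient of a smooth strongly convex function. We claim that $\operatorname{dist}(T(M),K(M))>r$ with probability $1-O(r^{-2})$.

Put $p_s(y)=\max_{|z|\le s}e^{-F_0(y+z)}$, which is log-concave in $(y,s)$. By (P1), $s\mapsto\log\int p_s$ is concave, and it vanishes at $s=0$. Convexity of $F_0$ gives $\int p_s\le\mathbb Ee^{s|\nabla F_0(U)|}$, which is finite for small $s$. Therefore, by (7),
$$\log\int p_r\le\lim_{s\downarrow0}\frac rs\log\mathbb Ee^{s|\nabla F_0(U)|}=r\,\mathbb E|\nabla F_0(U)|\le\Theta.$$
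A change of variables gives
$$\mathbb E\big[p_r(T(M))\det(I_d-B/2)\,e^F\big]=\int p_r\le e^\Theta.$$
By Markov's inequality, outside an event of probability at most $e^{-\Theta}$,
$$\min_{|z|\le r}F_0(T(M)+z)\ge F+\log\det(I_d-B/2)-2\Theta.$$
When (9) holds, the right side exceeds the level defining $K(M)$ by at least $\Theta$. This proves the claim.

**Step 4: separation.** Let $n(M)$ be the unit vector pointing from the nearest point of $K(M)$ to $T(M)$. Use a fixed unit vector when this is undefined. Suppose that the conclusions of Steps 2 and 3 hold and that $F_0(Y+Z)\le F_0(U)$. Then $Y+Z\in K(M)$, so
$$-r>\langle Y+Z-T(M),n(M)\rangle=-\tfrac12\langle\nabla f(X)-\nabla F,n(M)\rangle.$$

By (P6) and (P2), the variable $\langle(M-X)/16-\nabla F,\,n(M)\rangle$ has mean zero and variance at most $1/16$ given $M$. It exceeds $r$ with probability at most $r^{-2}$. Define
$$\Lambda(x,m)=\Big\langle\nabla f(x)+\frac{x-m}{16},\ n(m)\Big\rangle.$$
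Combining these observations with (6), we have
$$\alpha/2\le Cr^{-2}+\mathbb P\big(\mathrm{Acc},\ \Lambda(X,M)>r\big). \tag{10}$$

**Step 5: accepted moves rarely start where $\Lambda$ is large.** Let
$$a(x)=\mathbb P(\mathrm{Acc}\mid X=x),\qquad k(x)=\mathbb P(\Lambda(x,M)>r\mid X=x).$$
Given $X=x$, the standard Gaussian vectors $\xi$ and $(M-x)/4$ have correlation $1/4$. Hypercontractivity (P5) and Jensen's inequality give
$$\mathbb P\big(\mathrm{Acc},\ \Lambda(X,M)>r\big)\le\Big(\int\pi ak\Big)^{4/5}. \tag{11}$$

By the definition of $J$, we have $\pi a\le\min(\pi,\rho)$, where $\rho(x)=\int\pi(y)\varphi_1(x-b(y))\,dy$. Hence
$$\int\pi ak\le\iint_{\Lambda>r}\min(P,Q)\,dx\,dm,$$
where $P=\pi(x)\varphi_4(m-x)$ and $Q=\rho(x)\varphi_4(m-x)$ both have total mass one.

Fix $m$ and a line parallel to $n(m)$. Let $\bar P,\bar Q$ be the integrals of $P,Q$ along this line. On the line, $Q$ is a mixture of Gaussian functions of variance $16/17$, so $Q\le\bar Q$.

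The function $P$ is log-concave on the line, with logarithmic derivative $-\Lambda$. Thus, up to a null set, $\{\Lambda>r\}$ is a half-line on which $P$ decays at rate at least $r$. Cut it into consecutive intervals of length $1/r$, indexed by $j\ge0$. Interval $j$ has $P$-mass at most $e^{-j}\bar P$. The line therefore contributes at most
$$\sum_{j\ge0}\min\{e^{-j}\bar P,\ \bar Q/r\}\le\sum_{j\ge0}(e^{-j}\bar P)^{1/16}(\bar Q/r)^{15/16}\lesssim r^{-15/16}(\bar P+\bar Q).$$
Integrating over the parallel lines and over $m$ gives $\int\pi ak\lesssim r^{-15/16}$. By (10) and (11), $\alpha\lesssim r^{-3/4}$. $\blacksquare$

### 5.7 Proof of Lemma 5

Again take $\sigma=1$, and put $t=\log(16/\alpha)$. In this proof $Z\sim\mathcal N(0,16I_d)$ is independent of everything else. So $M=X+Z$ has the same density $e^{-F}$ as above. Define $f_R(m)=\min_{|w-m|\le R}f(w)$.

**Step 1: noise can be undone by a short move.** We claim that for some $R\lesssim\sqrt{\mathcal I}+t$,
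$$\mathbb P\big(f_R(X+Z)>f(X)\big)\le2e^{-t}. \tag{12}$$

Inequality (8) concerns only the law of $M$. It implies
$$\|\nabla F(M)\|_{L^{2p}}^2\le\|\nabla F(M)\|_{L^p}^2+p^2/16.$$
Iterating gives $\|\nabla F(M)\|_{L^p}\le\sqrt{\mathcal I}+p$ for $p=2,4,8,\dots$. Hence $|\nabla F(M)|\le C(\sqrt{\mathcal I}+t)$ outside an event of probability at most $e^{-t}$.

The convex set $\{f<f_R(M)\}$ misses the ball of radius $R$ around $M$. So it lies in a half-space $\{x:\langle x-M,n\rangle\ge R\}$, where the unit vector $n$ depends only on $M$. Given $M$, the variable $\langle X-M,n\rangle$ has mean at most $16|\nabla F(M)|$. It is sub-Gaussian with variance parameter $16$, by (P6) and (P2). This proves (12).

**Step 2: extrapolating an accepted proposal.** Write $c=b(X)$, $Y=c+\xi$ and $Y^+=c+\sqrt{17}\,\xi$. Given $X$, the vectors $Y^+$ and $Y+Z$ have the same law. Let $\ell(c)$ be an $e^{-t}$-quantile of $f_R$ under this law, and put $R'=R+12\sqrt t$.

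By Gaussian isoperimetry (P5), $Y^+$ lies within distance $12\sqrt t$ of $\{f_R\le\ell(c)\}$ with probability at least $1-e^{-t}$. Thus, outside an event of probability at most $2e^{-t}$,
$$f_{R'}(Y^+)\le\ell(c)\le f_R(Y+Z).$$
On $\mathrm{Acc}$, the sub-probability density of $Y$ is at most $\pi$. We may therefore apply (12) to $Y$ on this event, obtaining
$$\mathbb P\big(\mathrm{Acc},\ f_{R'}(Y^+)>f(Y)\big)\le4e^{-t}=\alpha/4. \tag{13}$$

**Step 3: a small Ornstein–Uhlenbeck step often goes downhill.** Put $\eta=1/R'\le1$ and
$$Y'=c+\sqrt{1-\eta^2}\,(Y-c)+\eta\xi'.$$
Condition on $c$. Let $E_c$ be the set of $y$ for which $\mathbb P(f(Y')\le f(y)\mid Y=y)\le\alpha/8$, and let $p=\mathbb P(Y\in E_c)$.

The Gaussian pair $(Y,Y')$ has nonnegative correlation. It is therefore conditionally i.i.d. given a shared Gaussian component. Hence
$$p^2\le\mathbb P(Y,Y'\in E_c)\le2\,\mathbb P\big(Y\in E_c,\ f(Y')\le f(Y)\big)\le p\alpha/4,$$
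so $p\le\alpha/4$.

**Step 4: removing the drift.** By (13) and Step 3, the following hold together with probability at least $\alpha/2$:

- the proposal is accepted;
- $Y\notin E_c$;
- some $w$ satisfies $|w-Y^+|\le R'$ and $f(w)\le f(Y)$.

Fix such an outcome of $(X,Y)$, and set
$$\lambda=\frac{1-\sqrt{1-\eta^2}}{\sqrt{17}-1}\le\eta^2,\qquad\theta=\frac\eta{1+\lambda},\qquad z=\frac\lambda\eta(w-Y^+).$$
Then $|z|\le1$ and
$$\frac{Y'+\lambda w}{1+\lambda}=Y+\theta(\xi'+z).$$
By convexity, $f$ at this point is at most $f(Y)$ whenever $f(Y')\le f(Y)$. So the set $\{v:f(Y+\theta v)\le f(Y)\}$ has $\mathcal N(z,I_d)$-measure at least $\alpha/8$. By Cauchy–Schwarz, its standard Gaussian measure is at least $e^{-|z|^2}(\alpha/8)^2$.

MRW with scale $\theta$ thus accepts from $Y$ with probability $\gtrsim\alpha^2$. The density of $Y$ on $\mathrm{Acc}$ is at most $\pi$, so the points with this property have $\pi$-mass at least $\alpha/2$. Hence $\alpha_0(\theta)\gtrsim\alpha^3$. Finally, $\theta\ge1/(2R')$. $\blacksquare$

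### 5.8 Proof of Theorem 2

The lower bound follows from Lemmas 2, 3(c) and 1(c).

For the upper bound, we use the method of overlap and isoperimetry (Kannan, Lovász and Simonovits, 1997; Dwivedi et al., 2019; Andrieu et al., 2024). We apply it to a log-concave minorant of $\pi$, a device related to the smoothing used by Lovász and Vempala (2007). The best scale may have a small acceptance rate, so we must keep track of that rate.

Put $s=\delta/(2\beta)$, and let $u$ attain the minimum defining $S_\perp$. Run MRW with $\sigma=s/(2S_\perp)$. Define
$$\tau=\frac s{2S},\qquad\eta=\frac\tau\sigma\le1,\qquad\zeta=\tau\langle\xi,u\rangle u+\sigma P_u\xi.$$
By (2), $\mathbb EN(\zeta)\le s/2$.

**A log-concave minorant.** Let $\mu(x)$ be the largest median of $\pi(x+\zeta)$, and put $\omega=\min(\pi,\mu)$. The epigraph of $-\log\mu$ is
$$\{(x,v):\mathbb P(f(x+\zeta)\le v)\ge1/2\},$$
which is convex by (P1). So $\omega$ is log-concave. By Lemma 1(a),
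$$\int(\pi-\omega)\le2\int\mathbb E\big(\pi(x)-\pi(x+\zeta)\big)_+\,dx=2\,\mathbb E[1-G(\zeta)]\le s.$$

After normalization, $\omega$ is at most $2\pi$. Every 1-Lipschitz function therefore has variance at most $2C_P$ under it. By (P3), any partition of $\mathbb R^d$ into $\Omega_1,\Omega_2,\Omega_3$ with $\operatorname{dist}(\Omega_1,\Omega_2)\ge\sigma$ satisfies
$$\min\{\omega(\Omega_1),\omega(\Omega_2)\}\lesssim\frac{\sqrt{C_P}}\sigma\,\omega(\Omega_3). \tag{14}$$

**Flow across a cut.** Let $\phi$ be the density of $\zeta$. Then $\varphi_\sigma\ge\eta\phi$ everywhere. Since $|\zeta|\le\sigma|\xi|$, for $|x-x'|\le\sigma$ we also have
$$\frac{\varphi_\sigma(x+\zeta-x')}{\phi(\zeta)}\ge\eta\exp\Big(-\frac{\langle\zeta,x-x'\rangle}{\sigma^2}-\frac12\Big)\ge e^{-5/2}\eta, \tag{15}$$
where the last inequality holds with probability at least $7/8$.

Fix a measurable set $\Omega$. Let $q(x)$ be the probability that $y=x+\sigma\xi$ lies on the other side of the cut $(\Omega,\Omega^c)$ from $x$ and satisfies $\pi(y)\ge\omega(x)$. Let $\Omega_1\subseteq\Omega$ and $\Omega_2\subseteq\Omega^c$ consist of the points where $q<\eta/100$. Let $\Omega_3$ be the rest.

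Suppose that $x\in\Omega_1$ and $x'\in\Omega_2$ are within distance $\sigma$. By symmetry, assume $\omega(x)\ge\omega(x')$. With probability at least $\frac12-\frac1{100}-\frac18>\frac13$, the point $x+\zeta$ lies in $\Omega$, satisfies $\pi(x+\zeta)\ge\omega(x)$, and obeys (15). Then $q(x')\ge e^{-5/2}\eta/3>\eta/100$, a contradiction. So $\operatorname{dist}(\Omega_1,\Omega_2)\ge\sigma$.

The definition of $q$ gives $2J(\Omega\times\Omega^c)\ge\int\omega q\ge\eta\,\omega(\Omega_3)/100$. Also $\sigma\lesssim\sqrt{C_P}$ by Lemma 1(b). With (14), this yields
$$\min\{\omega(\Omega),\omega(\Omega^c)\}\lesssim\frac{\sqrt{C_P}}\tau\,J(\Omega\times\Omega^c).$$
Integrate this over the level sets of a bounded function $g$ with $\omega$-median $c$. By Cauchy–Schwarz and Lemma 1(b), (c),
$$\Big(\int|g-c|\,\omega\Big)^2\lesssim\frac{C_P\,\alpha_0(\sigma)}{\tau^2}\,D(g)\lesssim\frac{C_PA}{s^3}\,D(g). \tag{16}$$

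**Convergence.** Let $g_k\in[0,\beta]$ be the density of the chain with respect to $\pi$ after $k$ steps. The lazy chain has spectrum in $[0,1]$, where $\lambda^{2k}(1-\lambda)\le1/(2k)$. Since $\int g_0^2\,\pi\le\beta$, it follows that $D(g_k)\le2\beta/k$. By (16), the total variation error is at most
$$\int|g_k-c|\,\pi\le\beta s+C\sqrt{\frac{\beta\,C_PA}{s^3k}}.$$
This is at most $\delta$ once $k\ge C\beta^4\delta^{-5}C_PA$. $\blacksquare$

### 5.9 Proof of Theorem 3

By (2), $c_1S=\mathbb EN(\xi)\le N_*\sqrt d$. Lemmas 3(b) and 1(b) then show that every chain is $\varepsilon$-slow with $\varepsilon\lesssim d/(SS_\perp)\lesssim d/A$. Apply Lemma 2. $\blacksquare$

## 6 Discussion

On a log-concave target, the Langevin drift speeds up the optimally tuned random walk by at most a factor of order $d^{2/3}$. No other drift gains more than order $d$. The standard Gaussian is extremal for both statements.

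These conclusions have three limitations. First, they concern warm starts. Spectral gaps and cold starts can be governed by sets of very small mass, and we make no comparison there. Second, the constants are far from optimized, and the upper bound for MRW is polynomial in $\beta/\delta$. Third, the lower bounds apply to these Markov chains and are not oracle lower bounds. At a fixed condition number, other methods use far fewer gradient queries (OpenAI, 2026).

Two questions remain. Is $\sqrt{\kappa/d}$ the largest factor by which MALA can lose to MRW when $\kappa\ge d$? And does Metropolized Hamiltonian Monte Carlo obey an analogue of Corollary 1, with $d^{1/4}$ gradient evaluations needed on every log-concave target?

## Appendix A. Some basic properties

**(P1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(P2)** Let $e^{-F}$ be a smooth log-concave probability density. If $\nabla\psi=(\nabla^2F)v$, with $\psi$ and $v$ of polynomial growth, then $\operatorname{Var}\psi\le\mathbb E\langle(\nabla^2F)v,v\rangle$ (Brascamp and Lieb, 1976). For a singular Hessian, add $\epsilon|x|^2$ to $F$ and let $\epsilon\downarrow0$.

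Suppose that a probability density is $\varphi_s$ times a log-concave function. Then $\operatorname{Var}\psi\le s^2\mathbb E|\nabla\psi|^2$. Moreover, every 1-Lipschitz $\psi$ satisfies $\mathbb P(\psi\ge\mathbb E\psi+t)\le e^{-t^2/(2s^2)}$ (Ledoux, 2001).

**(P3)** For a log-concave probability density $\nu$, let $m(\nu)$ be the supremum of $\int|g-\operatorname{med}g|\,\nu$ over 1-Lipschitz $g$. Milman (2009, Theorem 1.5) proved that
$$m(\nu)\asymp\sqrt{C_P(\nu)},\qquad\int|g-\operatorname{med}g|\,\nu\lesssim m(\nu)\int|\nabla g|\,\nu$$
for all Lipschitz $g$. Taking $g=\min\{\operatorname{dist}(\cdot,\Omega_1),\sigma\}$ gives (14).

**(P4)** Let $\|\cdot\|$ be a norm whose maximum $L_*$ on the unit sphere is attained at $u$. Let $\mu$ be the median of $\|\xi\|$. Latała and Oleszkiewicz (2005, Theorem 4) proved that
$$\mathbb P(\|\xi\|\le t\mu)\le\tfrac12(2t)^{\mu^2/(4L_*^2)}\qquad(0\le t\le1).$$

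The supporting functional of the norm at $u$ is $L_*u$, so $\|z\|\ge L_*|\langle z,u\rangle|$. Hence $\mu\ge0.67L_*$. Since $\operatorname{Var}\|\xi\|\le L_*^2$, we get $\mathbb E\|\xi\|\le\mu+L_*\le2.5\mu$. It also follows that $\mathbb P(\|\xi\|\le r)\le2r/\mu$: use the displayed bound if $\mu\ge2L_*$, and the supporting functional otherwise.

**(P5)** If a set has standard Gaussian measure at least $e^{-t}$, its $2\sqrt{2t}$-neighborhood has measure at least $1-e^{-t}$ (Ledoux, 2001).

Let $\xi,\tilde\xi$ be jointly Gaussian standard vectors with cross-covariance $\rho I_d$, where $0\le\rho\le1$. For functions $\psi_1,\psi_2$ with values in $[0,1]$, hypercontractivity (Nelson, 1973) gives
$$\mathbb E[\psi_1(\xi)\psi_2(\tilde\xi)]\le\|\psi_1\|_{1+\rho}\|\psi_2\|_{1+\rho}\le(\mathbb E\psi_1\,\mathbb E\psi_2)^{1/(1+\rho)}.$$

**(P6)** Let $W$ be a log-concave random vector independent of $\xi$, and let $M=W+s\xi$ have density $e^{-F}$. Then $F$ is smooth, and it is convex by (P1). The conditional density of $W$ given $M$ is $\varphi_s$ times a log-concave function. Differentiating under the integral gives Tweedie's formulas:
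$$\mathbb E[W\mid M]=M-s^2\nabla F(M),\qquad\operatorname{Cov}(W\mid M)=s^2I_d-s^4\nabla^2F(M).$$
In particular, $0\preceq\nabla^2F\preceq s^{-2}I_d$. The third derivatives of $F$ are multiples of conditional cumulants, so they are bounded by (P2). Since $e^{-F}$ decays exponentially, integration by parts gives
$$\mathbb E\Delta F=\mathbb E|\nabla F|^2,\qquad\mathbb E(\Delta F-|\nabla F|^2)^2=\mathbb E\operatorname{tr}\big((\nabla^2F)^2\big)+\mathbb E\langle\nabla^2F\,\nabla F,\nabla F\rangle,$$
where $\Delta$ is the Laplacian and all derivatives are evaluated at $M$.
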